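\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\be}{\bar{e}}
\newcommand{\hB}{\widehat{B}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the largest weights in potential function-based bounds\\ for the proximal gradient mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex composite problems, the potential function of Chen and Zhang gives an $O(k^{-2})$ objective gap together with the bound $\sum_k a_k\|\cG(x^k)\|^2\le L^2\|x^0-x^*\|^2$ on the proximal gradient mapping, where $a_k\sim k^2/16$. We find the best constant that can replace $1/16$, among deterministic first-order methods that know neither the horizon nor the distance to a minimizer, when every gradient query enters the sum. It is $4/9$. If the objective gap must also be $O(k^{-p})$ with $3/2\le p\le 2$, it is $1/p^2$. The lower bounds hold in dimension one, and they are matched by a momentum method with a new potential function.
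\end{abstract}

\section{Introduction}
Accelerated methods do more than reduce the objective gap: their gradients are square summable with weights of order $k^2$. This is the source of the $O(k^{-3})$ bounds on the smallest squared gradient norm in \cite{KFogm,SDJS,DW}. For a composite objective $\varphi=f+g$, with $f$ convex and $L$-smooth and $g$ convex, the gradient is replaced by the proximal gradient mapping $\cG$; see \cite{KFfista,LSY,CZ}. In particular, Chen and Zhang \cite{CZ} extended the framework of Diakonikolas and Wang \cite{DW} and controlled both quantities by one potential function. Their argument yields
\begin{equation}\label{eq:main}
\frac{1}{L^2}\sum_{i=0}^k a_i\|\cG(x^i)\|^2+\frac{2B_k}{L}\big(\varphi(y^k)-\bar\varphi\big)\le\|x^0-x^*\|^2,\qquad k\ge0,
\end{equation}
with $a_k=(k+1)^2/16$ and $B_k=(k+1)(k+2)/8$. Here $x^0,x^1,\dots$ are the points at which $\nabla f$ is evaluated, $y^k$ is the proximal gradient step from $x^k$, and $x^*$ is a minimizer with value $\bar\varphi$. When $g=0$, the analysis of Nesterov's method by Kim and Fessler \cite{KFogm} rests on the larger weights $a_k\sim k^2/4$. We know of no earlier method with a larger constant, and of no earlier result identifying the best one.

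An inequality of the form \eqref{eq:main} accounts for every query of a method. It therefore says more than a bound on the best iterate, whose squared residual can be made $O(k^{-4})$ by methods designed for a given horizon \cite{KFogmg,LPR}. This leads to the question of which weights in \eqref{eq:main} can be achieved at all.

In this paper, we study this question for deterministic methods, adaptive or not, that are given $L$ and $g$ but neither the horizon nor $\|x^0-x^*\|$. We prove that
\[
\liminf_{k\to\infty}\frac{a_k}{k^2}\le\frac49,
\qquad\text{and}\qquad
\liminf_{k\to\infty}\frac{a_k}{k^2}\le\frac1{p^2}\quad\text{if}\quad\limsup_{k\to\infty}\frac{B_k}{k^p}>0,
\]
and that these bounds are attained on composite problems for every $p\in[3/2,2]$. Thus the constant of \cite{CZ} can be multiplied by exactly $4$ if the $O(k^{-2})$ objective rate is kept, and by exactly $64/9$ otherwise. In particular, Nesterov's constant $1/4$ can be beaten, but only by giving up the optimal objective rate. We also locate the threshold more finely: one can have $a_k=\frac49k^2(1-\gamma/\log k)$ for all large $k$ if and only if $\gamma>2/3$.

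These results come from one scalar recursion, which appears both in the lower bound and in a new potential function. When $g=0$ and the weights satisfy an explicit regularity condition, the two sides agree at every $k$, provided that $\varphi(y^k)$ is replaced by its usual upper estimate $f(x^k)-\frac1{2L}\|\nabla f(x^k)\|^2$. As a special case, no single coefficient in this form of the guarantee for Nesterov's method \cite{Nes83} can be increased by any method in our class.

The closest earlier lower bound is due to Vernimmen and Glineur \cite{VG}, who build on \cite{TFZH}. Our hard instances are their one-sided Huber functions, with the kink placed at the farthest point visited so far. There are three differences. First, they study the last gradient of nonadaptive methods relative to the initial objective gap, whereas we study a sum relative to the initial distance. Second, in a sum the costs paid before and after the kink add up, and this produces our recursion. Third, their bound is attained by gradient descent, whereas ours requires momentum, and showing that it is attained is the main part of this work. Two other recent results are related. Du \cite{Du} proved that the best-iterate bound of \cite{KFogm} is exact for Nesterov's method at all horizons $N\ge7$ in high enough dimension. Grimmer, Jo and Park \cite{GJP} identified the optimal fixed-step methods for three final-iterate criteria at a given horizon. The former concerns one method and the latter one iterate, so neither determines the weights in \eqref{eq:main}.

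Section 2 fixes the model and introduces the recursion. Section 3 collects the properties of the recursion and proves the inequalities behind the potential function. Section 4 contains the lower bound, the matching method and the sharp constants, and Section 5 lists what remains open.

\section{Preliminaries}
We work in $\RR^d$ with the Euclidean inner product and write $(t)_+:=\max\{t,0\}$. The notation $u_k\asymp v_k$ means that $u_k/v_k$ lies between two positive constants for all large $k$.

\subsection{The composite model}
We consider the problem of minimizing $\varphi:=f+g$ under the following conditions.

\begin{assumption}\label{as:model}
The function $f:\RR^d\to\RR$ is convex with $L$-Lipschitz gradient, $g:\RR^d\to(-\infty,+\infty]$ is proper, closed and convex, and $\varphi$ has a minimizer $x^*$. We set $\bar\varphi:=\varphi(x^*)$.
\end{assumption}

Dividing $f$ and $g$ by $L$ does not change \eqref{eq:main}, so \emph{we take $L=1$ from now on}. By \cite[Theorem 2.1.5]{Nes04}, for all $x,y\in\RR^d$,
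\begin{equation}\label{eq:smooth}
\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2 .
\end{equation}
Adding the left inequality to its copy with $x$ and $y$ exchanged shows that $I-\nabla f$ is nonexpansive. With $\prox_g(z):=\arg\min_y\{g(y)+\frac12\|y-z\|^2\}$, the proximal gradient step and the proximal gradient mapping are
\[
x^+:=\prox_g(x-\nabla f(x)),\qquad \cG(x):=x-x^+ .
\]
We also use the forward-backward envelope of Patrinos and Bemporad \cite{PB},
\begin{equation}\label{eq:env}
\Psi(x):=\min_y\Big\{f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2+g(y)\Big\},
\end{equation}
in which the minimum is attained at $y=x^+$. If $g=0$, then $\cG=\nabla f$ and $\Psi=f-\frac12\|\nabla f\|^2$.

\subsection{Methods and attainable weights}
\begin{definition}[Attainable weights]\label{def:att}
A \emph{method} generates an infinite sequence of queries $x^0,x^1,\dots$ from a given $x^0$. Each $x^{k+1}$ is an arbitrary deterministic function of $g$ and of $(x^i,f(x^i),\nabla f(x^i))_{i\le k}$. A pair $(a,B)$ of nonnegative sequences is \emph{attainable} if some method satisfies \eqref{eq:main}, with $y^k:=(x^k)^+$, for every $d$, every problem satisfying Assumption \ref{as:model}, and every $x^0$.
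\end{definition}

No span condition is imposed, and the access to $g$ is unrestricted. We shall also consider the \emph{envelope form}
\begin{equation}\label{eq:mainenv}
\sum_{i=0}^k a_i\|\cG(x^i)\|^2+2B_k\big(\Psi(x^k)-\bar\varphi\big)\le\|x^0-x^*\|^2,\qquad k\ge0,
\end{equation}
which implies \eqref{eq:main} by Lemma \ref{lem:env} below.

The scheme analyzed in \cite{CZ}, which for $b_0=1$ is the generalized fast proximal gradient method of \cite{KFfista}, reads
\[
v^{k+1}=v^k-b_k\cG(x^k),\qquad x^{k+1}=\frac{B_ky^k+b_{k+1}v^{k+1}}{B_{k+1}},
\]
where $v^0=x^0$, $b_k>0$, and $B_k=\sum_{i\le k}b_i\ge b_k^2$. The computation in \cite[Lemma 4.1]{CZ}, applied also at $k=0$ with $B_{-1}=0$, gives \eqref{eq:main} whenever $a_k\le B_k-b_k^2$. (Our $a_k$ is $2L$ times the weight with the same name there.) If $b_k\sim2\beta k$, this allows the constant $\beta-4\beta^2$. Its maximum $1/16$ is reached by the choice made in \cite[Theorem 4.2]{CZ}.

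\subsection{A scalar recursion}
For a nonnegative sequence $a=(a_k)_{k\ge0}$, put
\[
\tau_k:=\sqrt{a_k},\qquad A_k:=\sum_{i=0}^ka_i,\qquad P_k:=\prod_{0\le i\le k,\ a_i>0}\Big(1+\frac1{\tau_i}\Big).
\]

\begin{definition}[Orbits and regular weights]\label{def:orbit}
Suppose that $a_k>0$ for all $k>m$. An \emph{orbit from $m$} is an infinite sequence $(T_k)_{k\ge m}$ with $T_m\ge1$ such that, for all $k\ge m$, we have $T_k^2\ge A_k$ and
\begin{equation}\label{eq:rec}
T_{k+1}=T_k+1+\frac{q_k}{\tau_{k+1}},\qquad\text{where } q_k:=\sqrt{T_k^2-A_k}.
\end{equation}
We write $\hB_k:=T_k+q_k$. The orbit is \emph{principal} if $m=0$ and $T_0=1$. A positive sequence $a$ is \emph{regular} if it has a principal orbit and, for all $k\ge0$,
\begin{equation}\label{eq:reg}
a_k\ge T_k+\kappa_kq_k,\qquad\text{where }\kappa_k:=\max\Big\{1,\frac{a_{k+1}-a_k}{\tau_{k+1}}\Big\}.
\end{equation}
\end{definition}

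As the proof of Theorem \ref{th:lower} will show, $T_k$ bounds how far a method can afford to travel along a linear function. Large weights slow down $T_k$ and speed up $A_k$, so they may admit no orbit.

\section{Properties of the recursion and of the proximal gradient mapping}
We begin with three lemmas, which are proved in the Appendix. We then establish the inequalities from which the potential function is built.

\subsection{Basic lemmas}
The first lemma is a standard fact about the envelope; see \cite{PB}.

\begin{lemma}\label{lem:env}
Under Assumption \ref{as:model}, we have $\varphi(x^+)\le\Psi(x)\le\varphi(x)-\frac12\|\cG(x)\|^2$ for every $x$. In particular, $\Psi\ge\bar\varphi$ and $\Psi(x^*)=\bar\varphi$.
\end{lemma}

The second lemma ties the existence of an orbit to the convergence of a series.

\begin{lemma}\label{lem:growth}
Suppose that $a_k>0$ for all $k>m$.
\begin{enumerate}
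\item[(i)] Every orbit from $m$ satisfies
\begin{equation}\label{eq:growth}
T_{k+1}\le(1+\tau_{k+1}^{-1})(1+A_k^{-1/2})\,T_k,\qquad k>m.
\end{equation}
If an orbit exists and $\liminf_k a_k/k^2>0$, then $T_k=O(P_k)$ and $\sum_ka_k/P_k^2<\infty$.
\item[(ii)] If $T_m\ge1$ and $T_m^2\ge4\big(A_m+P_m^2\sum_{k>m}a_k/P_k^2\big)$, then \eqref{eq:rec} defines an orbit from $m$, and $T_k\ge\frac12T_mP_k/P_m$ for all $k\ge m$.
\end{enumerate}
\end{lemma}

The third lemma gives two examples.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(i)] Let $t_0=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. Then $a_k=t_k^2$ is regular and $\hB_k=t_k^2$. Moreover, $q_k=(t_k-1)(T_k-T_{k-1})$ for $k\ge0$, with $T_{-1}:=0$.
\item[(ii)] The sequence $a_k=\frac13(k+1)(k+3)$ is regular, and $T_k\asymp k^{\sqrt3}$.
\end{enumerate}
\end{lemma}

\subsection{New inequalities}
The refined descent property \cite[Theorem 3.2]{CZ} compares a point with its own proximal gradient step. We need a version for two unrelated points.

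\begin{theorem}[Two-point refined descent]\label{th:two}
Suppose that Assumption \ref{as:model} holds. For arbitrary $z,\tilde x\in\RR^d$, let
\[
x:=\prox_g(z),\qquad w:=x-\nabla f(x),\qquad e:=z-w,\qquad\tilde w:=\tilde x-\nabla f(\tilde x).
\]
Then
\begin{equation}\label{eq:two}
\Psi(\tilde x)\ge\varphi(x)+\langle e,\tilde w-w\rangle-\tfrac12\|e\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $u:=\nabla f(x)$ and $s:=z-x\in\partial g(x)$, so that $e=u+s$. Completing the square in \eqref{eq:env} gives
\[
\Psi(\tilde x)=f(\tilde x)-\tfrac12\|\nabla f(\tilde x)\|^2+\min_y\big\{g(y)+\tfrac12\|y-\tilde w\|^2\big\}.
\]
The left inequality in \eqref{eq:smooth} can be rearranged as
\[
f(\tilde x)-\tfrac12\|\nabla f(\tilde x)\|^2\ge f(x)+\langle u,\tilde w-x\rangle+\tfrac12\|u\|^2 .
\]
Since $g(y)\ge g(x)+\langle s,y-x\rangle$, we also have
\[
\min_y\big\{g(y)+\tfrac12\|y-\tilde w\|^2\big\}\ge g(x)+\langle s,\tilde w-x\rangle-\tfrac12\|s\|^2 .
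\]
Add these two inequalities and substitute $\tilde w-x=\tilde w-w-u$. The result follows because $-\langle e,u\rangle+\frac12\|u\|^2-\frac12\|s\|^2=-\frac12\|e\|^2$.
\end{proof}

\begin{remark}
For $z=\tilde w$ we have $x=\tilde x^+$, and \eqref{eq:two} together with Lemma \ref{lem:env} gives $\varphi(\tilde x)\ge\varphi(\tilde x^+)+\frac12\|\cG(\tilde x)\|^2+\frac12\|e\|^2$, where $e\in\partial\varphi(\tilde x^+)$. This is the refined descent of \cite{CZ} for convex $f$ and step size $1/L$.
\end{remark}

The right side of \eqref{eq:two} is affine in $\tilde w$. It is therefore natural to extrapolate the gradient steps rather than the proximal outputs. Given numbers $n_0=1$ and $n_k\ge1$, a point $z^0$, and $w^{-1}:=z^0$, consider for $k\ge0$ the backward-forward scheme
\begin{equation}\label{eq:BF}\tag{BF}
\left\{\begin{aligned}
x^k&:=\prox_g(z^k),\\
w^k&:=x^k-\nabla f(x^k),\\
z^{k+1}&:=w^k+\frac{n_{k+1}-1}{n_k}\,(w^k-w^{k-1}).
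\end{aligned}\right.
\end{equation}
This order of the two steps is studied in \cite{APR}, and accelerated methods of this type appear in \cite[Section 4.2]{THG} and \cite{WP}. An iteration uses one gradient and one proximal evaluation. Reporting $y^k$ or $\cG(x^k)$ takes one more proximal evaluation and no further gradient.

To analyze the scheme, let $w^*:=x^*-\nabla f(x^*)$ and
\[
\psi_k:=\Psi(x^k)-\bar\varphi,\qquad r_k:=\|\cG(x^k)\|,\qquad e^k:=z^k-w^k,\qquad\be^k:=\frac{w^{k-1}-w^k}{n_k}.
\]
Then $\be^0=e^0$, and the last line of \eqref{eq:BF} says that
\begin{equation}\label{eq:avg}
n_k\be^k=(n_k-1)\be^{k-1}+e^k,\qquad k\ge1.
\end{equation}
Define the affine functions
\[
\ell_k(w):=\psi_k+\langle e^k,w-w^k\rangle-\tfrac12\big(\|e^k\|^2-r_k^2\big).
\]
By Theorem \ref{th:two} and Lemma \ref{lem:env},
\begin{equation}\label{eq:cuts}
\ell_k(w^j)\le\psi_j\quad\text{and}\quad\ell_k(w^*)\le0\qquad\text{for all }j,k\ge0.
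\end{equation}
We average these functions as in \eqref{eq:avg}, setting $\bar\ell_0:=\ell_0$ and $n_k\bar\ell_k:=(n_k-1)\bar\ell_{k-1}+\ell_k$. Then $\bar\ell_k$ is a convex combination of $\ell_0,\dots,\ell_k$ with gradient $\be^k$. Hence \eqref{eq:cuts} gives
\begin{equation}\label{eq:D}
D_k:=\psi_k-\bar\ell_k(w^k)\ge0,\qquad\langle\be^k,w^k-w^*\rangle\ge\psi_k-D_k .
\end{equation}
The quantity $D_k$ is modeled on the aggregate linearization error of bundle methods \cite{Kiw}. Here it is used only in the analysis.

\begin{theorem}[One-step estimates]\label{th:step}
Suppose that Assumption \ref{as:model} holds. The iterates of \eqref{eq:BF} satisfy, for $k\ge0$,
\begin{equation}\label{eq:R}
\|w^k-w^*\|^2+2n_k(\psi_k-D_k)+n_k^2\|\be^k\|^2\le\|w^{k-1}-w^*\|^2,
\end{equation}
and, for $k\ge1$,
\begin{align}
r_k^2+2\psi_k+n_k^2\|\be^k\|^2&\le2\psi_{k-1}+(n_k-1)^2\|\be^{k-1}\|^2,\label{eq:E}\\
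r_k^2+2D_k+n_k(n_k-2)\|\be^k\|^2&\le2\Big(1-\frac1{n_k}\Big)D_{k-1}+(n_k-1)^2\|\be^{k-1}\|^2.\label{eq:M}
\end{align}
\end{theorem}

\begin{proof}
Write $n=n_k$. Expanding $\|w^{k-1}-w^*\|^2=\|w^k-w^*+n\be^k\|^2$ and using \eqref{eq:D} gives \eqref{eq:R}.

Let $k\ge1$. From \eqref{eq:avg} we obtain the two identities
\begin{align}
2n\langle e^k,\be^k\rangle&=n^2\|\be^k\|^2+\|e^k\|^2-(n-1)^2\|\be^{k-1}\|^2,\label{eq:pol1}\\
2n(n-1)\langle\be^{k-1},\be^k\rangle&=n^2\|\be^k\|^2+(n-1)^2\|\be^{k-1}\|^2-\|e^k\|^2.\label{eq:pol2}
\end{align}
By \eqref{eq:cuts}, $2\psi_{k-1}\ge2\ell_k(w^{k-1})=2\psi_k+2n\langle e^k,\be^k\rangle-\|e^k\|^2+r_k^2$. Together with \eqref{eq:pol1}, this is \eqref{eq:E}.

Next, $\bar\ell_{k-1}(w^k)=\psi_{k-1}-D_{k-1}-n\langle\be^{k-1},\be^k\rangle$. The definition of $\bar\ell_k$ and \eqref{eq:pol2} therefore give
\begin{align*}
2nD_k&=2(n-1)\big(\psi_k-\bar\ell_{k-1}(w^k)\big)+\|e^k\|^2-r_k^2\\
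&=2(n-1)(\psi_k-\psi_{k-1})+2(n-1)D_{k-1}+n^2\|\be^k\|^2+(n-1)^2\|\be^{k-1}\|^2-r_k^2 .
\end{align*}
Bounding $2(\psi_k-\psi_{k-1})$ by \eqref{eq:E}, we arrive at
\[
2nD_k\le2(n-1)D_{k-1}+n(n-1)^2\|\be^{k-1}\|^2-n^2(n-2)\|\be^k\|^2-nr_k^2 .
\]
Division by $n$ yields \eqref{eq:M}.
\end{proof}

\begin{remark}
The objective gap does not appear in \eqref{eq:M}. This is what will allow the weight of $r_k^2$ to be of larger order than the weight of $\psi_k$. The argument recalled in Section 2.2 always has $a_k\le B_k$.
\end{remark}

\section{Largest weights for the proximal gradient mapping}
We show that an orbit is necessary for attainability and that regularity is sufficient, up to a shift by one index. The sharp constants then follow from Lemma \ref{lem:growth}.

\subsection{A lower bound for all methods}
\begin{theorem}\label{th:lower}
Let $a$ and $B$ be nonnegative, with $a_k>0$ for all $k>m$. Suppose that a method satisfies \eqref{eq:main} on all problems with $d=1$ and $g=0$. Then $a$ has an orbit from $m$, principal if $m=0$, such that $B_k\le2T_k+1$ for all $k\ge m$. If the method satisfies \eqref{eq:mainenv} on these problems, then $B_k\le\hB_k$ for all $k\ge m$.
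\end{theorem}

\begin{proof}
Take $x^0=0$. As in \cite{TFZH,VG}, we use the functions
\[
f_R(x):=-x+\tfrac12(x-R+1)_+^2,\qquad R\ge1.
\]
Their derivative is $f_R'(x)=\max\{-1,x-R\}$, so they are convex and $1$-smooth, with $x^*=R$ and $\bar\varphi=\frac12-R$.

Let $\xi_0:=0$, and let $\xi_{k+1}$ be the query that the method makes after receiving the value $-\xi_i$ and the derivative $-1$ at each $\xi_i$ with $i\le k$. Put $S_k:=1+\max_{i\le k}\xi_i$. If $R\ge S_k$, these answers are correct for $f_R$, so the run on $f_R$ has $x^i=\xi_i$ for $i\le k+1$. Choosing $R=S_k$ and using \eqref{eq:main} at index $k+1$, we get
\[
A_k+a_{k+1}(\xi_{k+1}-S_k)_+^2\le S_k^2 .
\]
Consequently, for $k\ge m$,
\[
S_k^2\ge A_k,\qquad S_{k+1}=\max\{S_k,1+\xi_{k+1}\}\le S_k+1+\frac{\sqrt{S_k^2-A_k}}{\tau_{k+1}} .
\]
The last expression is increasing in $S_k$. Hence the recursion \eqref{eq:rec}, started from $T_m:=S_m$, satisfies $T_k\ge S_k\ge\sqrt{A_k}$ for all $k\ge m$ and is an orbit. It is principal if $m=0$, because $S_0=1$.

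Now fix $k\ge m$. We may assume that $B_k>T_k$, and we choose $R=B_k$. Then $y^k=\xi_k+1\le T_k$, so
\[
f_R(y^k)-\bar\varphi\ge B_k-T_k-\tfrac12,\qquad\Psi(x^k)-\bar\varphi=R-1-\xi_k\ge B_k-T_k .
\]
Thus \eqref{eq:main} gives $2B_k(B_k-T_k-\frac12)\le B_k^2$, that is, $B_k\le2T_k+1$. Likewise, \eqref{eq:mainenv} gives $A_k+2B_k(B_k-T_k)\le B_k^2$, that is, $(B_k-T_k)^2\le q_k^2$.
\end{proof}

\begin{remark}\label{rem:sep}
The existence of the orbit uses only the first term of \eqref{eq:main}, and the bound $B_k\le2T_k+1$ then uses only the second. Both conclusions therefore hold if the two terms are bounded by $\|x^0-x^*\|^2$ separately. The same is true of the necessary conditions in Theorem \ref{th:series} and Corollary \ref{cor:const} below.
\end{remark}

\subsection{A matching method}
Let $a$ be regular, with principal orbit $(T_k)$ and $T_{-1}:=0$. We run \eqref{eq:BF} with
\begin{equation}\label{eq:n}
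n_k:=T_k-T_{k-1}.
\end{equation}
On a linear function, this method travels exactly as fast as the proof of Theorem \ref{th:lower} permits. Our potential function is
\begin{equation}\label{eq:pot}
\cC_k:=\sum_{i=0}^ka_ir_i^2+2T_k\psi_k+2(a_k-T_k)D_k+q_k^2\|\be^k\|^2+\|w^k-w^*\|^2 .
\end{equation}

\begin{lemma}\label{lem:pot}
Suppose that Assumption \ref{as:model} holds and that $a$ is regular. Along \eqref{eq:BF} with \eqref{eq:n}, the sequence $(\cC_k)$ is nonincreasing and $\cC_0\le\|z^0-w^*\|^2$.
\end{lemma}

\begin{proof}
We have $a_0\le T_0^2=1$, and $a_0\ge1$ by \eqref{eq:reg}. Hence $a_0=1$, $q_0=0$, and $\cC_0=r_0^2+2\psi_0+\|w^0-w^*\|^2$. Since $2D_0=\|e^0\|^2-r_0^2$, this is the left side of \eqref{eq:R} at $k=0$, which proves the second claim.

Let $k\ge1$, $n:=n_k$, and $\lambda:=a_k-T_{k-1}$. By \eqref{eq:reg} we have $\lambda\ge0$, and by \eqref{eq:rec} we have $a_k(n-1)^2=q_{k-1}^2$. Add \eqref{eq:R}, \eqref{eq:E} and \eqref{eq:M} with the multipliers $1$, $T_{k-1}$ and $\lambda$. On the right, the coefficient of $\|\be^{k-1}\|^2$ is $a_k(n-1)^2=q_{k-1}^2$. On the left, the coefficient of $\|\be^k\|^2$ is
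\begin{align*}
n^2+T_{k-1}n^2+\lambda n(n-2)&=n^2+2nT_{k-1}+a_k(n-1)^2-a_k\\
&=T_k^2-T_{k-1}^2+q_{k-1}^2-a_k=q_k^2 .
\end{align*}
The sum is therefore
\begin{align*}
&a_kr_k^2+2T_k\psi_k+2(a_k-T_k)D_k+q_k^2\|\be^k\|^2+\|w^k-w^*\|^2\\
&\qquad\le2T_{k-1}\psi_{k-1}+2\lambda\Big(1-\frac1n\Big)D_{k-1}+q_{k-1}^2\|\be^{k-1}\|^2+\|w^{k-1}-w^*\|^2 .
\end{align*}
As $D_{k-1}\ge0$, it remains to check that $\lambda(1-1/n)\le a_{k-1}-T_{k-1}$. This is equivalent to
\[
T_{k-1}+(n-1)(a_k-a_{k-1})\le a_{k-1},
\]
which follows from $n-1=q_{k-1}/\tau_k$ and \eqref{eq:reg} at index $k-1$.
\end{proof}

\begin{theorem}\label{th:upper}
Under the assumptions of Lemma \ref{lem:pot}, the scheme \eqref{eq:BF} with \eqref{eq:n} satisfies
\begin{equation}\label{eq:upper}
\sum_{i=0}^ka_i\|\cG(x^i)\|^2+2\hB_k\big(\Psi(x^k)-\bar\varphi\big)\le\|z^0-w^*\|^2,\qquad k\ge0 .
\end{equation}
In particular:
\begin{enumerate}
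\item[(i)] on problems with $g=0$, it satisfies \eqref{eq:mainenv} with the weights $(a,\hB)$;
\item[(ii)] for general $g$, the sequences $(0,a_0,a_1,\dots)$ and $(0,\hB_0,\hB_1,\dots)$ form an attainable pair.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:D},
\[
q_k^2\|\be^k\|^2+\|w^k-w^*\|^2\ge2q_k\langle\be^k,w^k-w^*\rangle\ge2q_k(\psi_k-D_k).
\]
Hence $\cC_k\ge\sum_{i\le k}a_ir_i^2+2\hB_k\psi_k+2(a_k-\hB_k)D_k$. The last term is nonnegative by \eqref{eq:reg}, so Lemma \ref{lem:pot} gives \eqref{eq:upper}.

If $g=0$, then $z^0=x^0$ and $w^*=x^*$, which proves (i). For (ii), let $\bar x$ be the given starting point. Make the first query at $\bar x$ and run the scheme from $z^0:=\bar x-\nabla f(\bar x)$. This shifts the indices of its queries by one, and $\|z^0-w^*\|\le\|\bar x-x^*\|$ because $I-\nabla f$ is nonexpansive.
\end{proof}

For example, Lemma \ref{lem:examples}(ii) gives an explicit method for composite problems with
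\[
\sum_{k\ge0}k(k+2)\|\cG(x^k)\|^2\le3\|x^0-x^*\|^2
\]
and $B_k\asymp k^{\sqrt3}$. The corresponding constant for the weights $(k+1)^2$ in \cite{CZ} is $16$.

For smooth problems, the two preceding theorems match at every index.

\begin{corollary}\label{cor:exact}
Let $a$ be regular. Suppose that a method satisfies \eqref{eq:mainenv} on all problems with $g=0$, with weights $a_k'\ge a_k$ and $B_k'\ge\hB_k$ for all $k$. Then $a'=a$ and $B'=\hB$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:lower}, $a'$ has a principal orbit $(T_k')$. The right side of \eqref{eq:rec} is increasing in $T_k$ and nonincreasing in the weights, so $T_k'\le T_k$ by induction. With $A_k':=\sum_{i\le k}a_i'$, the same theorem gives
\[
\hB_k\le B_k'\le T_k+\sqrt{T_k^2-A_k'}\le T_k+\sqrt{T_k^2-A_k}=\hB_k .
\]
Hence $B_k'=\hB_k$ and $A_k'=A_k$ for all $k$.
\end{proof}

\begin{remark}
For $a_k=t_k^2$, Lemma \ref{lem:examples}(i) gives $(n_{k+1}-1)/n_k=(t_k-1)/t_{k+1}$. With $g=0$, the scheme is then Nesterov's method \cite{Nes83}, and \eqref{eq:upper} is its known guarantee
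\[
\sum_{i=0}^kt_i^2\|\nabla f(x^i)\|^2+2t_k^2\Big(f(x^k)-\tfrac12\|\nabla f(x^k)\|^2-f(x^*)\Big)\le\|x^0-x^*\|^2,\qquad k\ge0 .
\]
By Corollary \ref{cor:exact}, no method can increase one of these weights and keep all the others. The same holds for every regular sequence.
\end{remark}

\subsection{Sharp constants}
\begin{theorem}[Series test]\label{th:series}
\begin{enumerate}
\item[(i)] If $(a,B)$ is attainable and $\liminf_ka_k/k^2>0$, then $B_k=O(P_k)$ and
\begin{equation}\label{eq:series}
\sum_{k\ge0}\frac{a_k}{P_k^2}<\infty .
\end{equation}
\item[(ii)] Conversely, let $a$ be a positive sequence with $a_k/k^2\to c\in(\frac14,\infty)$ and $|a_{k+1}-a_k|=O(k)$. If \eqref{eq:series} holds, then there is an attainable pair $(a',B)$ with $a_k'=a_k$ for all large $k$ and $B_k\asymp P_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{th:lower} and Lemma \ref{lem:growth}(i).

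For (ii), we construct a regular sequence $a'$ that agrees with $a$ for large $k$ and whose principal orbit satisfies $T_k\asymp P_k$. This suffices. Indeed, $(a_{k+1})_{k\ge0}$ satisfies the same hypotheses, so we may apply the construction to it and then use Theorem \ref{th:upper}(ii) and $T_k\le\hB_k\le2T_k$.

Let $p:=c^{-1/2}<2$. Fix $\varepsilon\in(0,\frac15)$ with $p+\varepsilon\le2$, and with $p-\varepsilon>\frac32$ in case $p>\frac32$. Since $\log(1+1/\tau_k)\sim p/k$, there is a constant $C$ such that
\begin{equation}\label{eq:potter}
C^{-1}(k/j)^{p-\varepsilon}\le P_k/P_j\le C(k/j)^{p+\varepsilon},\qquad k\ge j\ge1 .
\end{equation}
For a large integer $K$, put $m:=2K$. Define $a_k':=\frac13(k+1)(k+3)$ for $k\le K$ and $a_k':=a_k$ for $k\ge m$, and interpolate linearly in between. Below, $T_k$, $q_k$, $\kappa_k$ and $A_k'$ refer to $a'$, and implied constants do not depend on $K$ until $K$ is fixed. For $k\ge1$ we have $a_k'\asymp k^2$, $A_k'\asymp k^3$ and $\kappa_k=O(1)$.

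\emph{The principal orbit exists.} Up to index $K$, it is the orbit of Lemma \ref{lem:examples}(ii), so $T_K\asymp K^{\sqrt3}$. Since $2\sqrt3>3$, we have $T_K^2\ge A_m'$ for large $K$. The recursion therefore continues to index $m$, with $T_m\ge T_K$. Next,
\[
A_m'+P_m^2\sum_{k>m}\frac{a_k}{P_k^2}=O(m^{3+2\varepsilon}).
\]
If $p>\frac32$, this follows from the left inequality in \eqref{eq:potter} with $j=m$. If $p\le\frac32$, it follows from \eqref{eq:series} and the right inequality with $j=1$. The ratios $P_k/P_m$ for $k\ge m$ are the same for $a$ and $a'$, and $3+2\varepsilon<2\sqrt3$. Hence Lemma \ref{lem:growth}(ii) applies to $a'$ when $K$ is large. The orbit is thus infinite, and $T_k\ge\frac12T_mP_k/P_m$ for $k\ge m$.

\emph{The sequence is regular.} For $k<K$, condition \eqref{eq:reg} holds by Lemma \ref{lem:examples}(ii). The products $\prod_{K<i\le m}(1+(a_i')^{-1/2})$ and $\prod_{i\ge K}(1+(A_i')^{-1/2})$ are $O(1)$. So \eqref{eq:growth} and \eqref{eq:potter} give $T_k=O(K^{\sqrt3}(k/K)^2)$ for $k\ge K$. Therefore
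\[
T_k+\kappa_kq_k\le(1+\kappa_k)T_k=O(K^{\sqrt3-2})\,a_k',\qquad k\ge K,
\]
and \eqref{eq:reg} holds for all $k$ once $K$ is large.

Fix such a $K$. The lower estimate on $T_k$ above and Lemma \ref{lem:growth}(i) show that $T_k\asymp P_k$.
\end{proof}

We can now prove the statements made in the introduction.

\begin{corollary}\label{cor:const}
\begin{enumerate}
\item[(i)] Every attainable pair satisfies $\liminf_ka_k/k^2\le4/9$. If in addition $\limsup_kB_k/k^p>0$ for some $p>0$, then $\liminf_ka_k/k^2\le1/p^2$.
\item[(ii)] Let $\gamma\in\RR$. There is an attainable pair with $a_k=\frac49k^2(1-\gamma/\log k)$ for all large $k$ if and only if $\gamma>2/3$.
\item[(iii)] For each $p\in[3/2,2]$, there is an attainable pair with $a_k/k^2\to1/p^2$ and $\liminf_kB_k/k^p>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\liminf_ka_k/k^2>1/p^2$, then $P_k=O(k^{p'})$ for some $p'<p$, and Theorem \ref{th:series}(i) gives $B_k=o(k^p)$. For $p=3/2$, the same estimate on $P_k$ contradicts \eqref{eq:series}.

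(ii) For these weights,
\[
\log\Big(1+\frac1{\tau_k}\Big)=\frac3{2k}+\frac{3\gamma}{4k\log k}+O\Big(\frac1{k\log^2k}\Big).
\]
Hence $P_k\asymp k^{3/2}(\log k)^{3\gamma/4}$ and $a_k/P_k^2\asymp k^{-1}(\log k)^{-3\gamma/2}$. So \eqref{eq:series} holds exactly when $\gamma>2/3$. Since $|a_{k+1}-a_k|=O(k)$, both parts of Theorem \ref{th:series} apply; in the second, the first few weights are taken to be arbitrary positive numbers.

(iii) For $p=3/2$, use Theorem \ref{th:series}(ii) with the weights just considered and $\gamma=1$. For $3/2<p<2$, use it with $a_k=(k+1)^2/p^2$, for which $P_k\asymp k^p$. For $p=2$, combine Lemma \ref{lem:examples}(i) with Theorem \ref{th:upper}(ii) and $t_k\sim k/2$.
\end{proof}

\begin{remark}
In the construction for Theorem \ref{th:series}(ii), Kronecker's lemma gives $A_k'/P_k^2\to0$. Hence $q_k\sim T_k$ and $n_k\asymp P_k/k$. By \eqref{eq:avg}, $n_k$ is the effective number of past steps kept in the momentum. It is of order $k$ for Nesterov's method, and of order $\sqrt k\,(\log k)^{3\gamma/4}$ for the methods that reach the constant $4/9$.
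\end{remark}

\section{Concluding remarks}
For the methods of Definition \ref{def:att}, the constant $1/16$ in the guarantee of Chen and Zhang can be raised to $1/4$ with an $O(k^{-2})$ objective gap and to $4/9$ without it, and no further. The lower bound uses that the method is deterministic and is not told $\|x^0-x^*\|$; we do not know the best constants if either restriction is dropped. For $p=2$, we reach $a_k\sim k^2/4$ together with $B_k\sim k^2/4$, and we have not determined how much of $a_k$ must be given up for a larger leading constant in $B_k$. Finally, \eqref{eq:BF} calls $\nabla f$ and $\prox_g$ separately. We leave open whether the same constants can be reached for general $g$ from evaluations of $\cG$ alone.

\section*{Appendix: Proofs of the basic lemmas}

\noindent{\bf Proof of Lemma \ref{lem:env}.}
The right inequality in \eqref{eq:smooth} with $y=x^+$ gives $\varphi(x^+)\le\Psi(x)$. The function minimized in \eqref{eq:env} is $1$-strongly convex, has the minimizer $x^+$, and takes the value $\varphi(x)$ at $y=x$. Hence $\varphi(x)\ge\Psi(x)+\frac12\|x-x^+\|^2$. \qed

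\bigskip

\noindent{\bf Proof of Lemma \ref{lem:growth}.}
For $k\ge m$, put $U_k:=T_k/P_k$ and $\omega_k:=A_k(P_k^{-2}-P_{k+1}^{-2})\ge0$. Summation by parts gives
\begin{equation}\label{eq:abel}\tag{A.1}
\sum_{k=m}^{N-1}\omega_k+\frac{A_N}{P_N^2}=\frac{A_m}{P_m^2}+\sum_{k=m+1}^N\frac{a_k}{P_k^2},\qquad N\ge m.
\end{equation}
Whenever $T_k^2\ge A_k$, the recursion can be written as
\[
U_{k+1}=U_k+\frac1{P_{k+1}}-\frac{T_k-q_k}{\tau_{k+1}P_{k+1}} .
\]
The number $T_k-q_k=A_k/(T_k+q_k)$ lies between $A_k/(2T_k)$ and $A_k/T_k$. Also, $P_{k+1}=(1+1/\tau_{k+1})P_k$ implies that $A_k/(\tau_{k+1}P_kP_{k+1})$ lies between $\omega_k/2$ and $\omega_k$. Therefore
\begin{equation}\label{eq:twoside}\tag{A.2}
U_k-\frac{\omega_k}{U_k}\le U_{k+1}-\frac1{P_{k+1}}\le U_k-\frac{\omega_k}{4U_k}.
\end{equation}

(i) Inequality \eqref{eq:growth} follows from $q_k\le T_k$ and $1\le T_kA_k^{-1/2}$. If $\liminf_ka_k/k^2>0$, then $\sum_{k>m}A_k^{-1/2}<\infty$, so \eqref{eq:growth} shows that $\bar U:=\sup_kU_k$ is finite. Consequently $1/P_k\le\bar UA_k^{-1/2}$ is summable. Summing the right inequality in \eqref{eq:twoside} gives
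\[
\sum_{k\ge m}\omega_k\le4\bar U\Big(U_m+\sum_{k>m}\frac1{P_k}\Big)<\infty .
\]
Since $A_N/P_N^2\le\bar U^2$, the series $\sum_ka_k/P_k^2$ converges by \eqref{eq:abel}.

(ii) By assumption, the right side of \eqref{eq:abel} is at most $U_m^2/4$ for every $N$. Suppose that $T_m,\dots,T_N$ are defined and that $U_k\ge U_m/2$ for $m\le k\le N$. Then $A_N/P_N^2\le U_m^2/4\le U_N^2$, so $T_N^2\ge A_N$ and $T_{N+1}$ is defined. The left inequality in \eqref{eq:twoside} gives
\[
U_{N+1}\ge U_m-\frac2{U_m}\sum_{k=m}^N\omega_k\ge\frac{U_m}2,
\]
and the claim follows by induction. \qed

\bigskip

\noindent{\bf Proof of Lemma \ref{lem:examples}.}
(i) We have $a_{k+1}-a_k=t_{k+1}$. Thus $\kappa_k=1$, and $a_{k+1}^2-a_k^2\ge a_{k+1}$, which gives $a_k^2\ge A_k$. Put
\[
T_k:=\frac12\Big(a_k+\frac{A_k}{a_k}\Big),\qquad\text{so that}\qquad T_0=1,\qquad q_k=\frac12\Big(a_k-\frac{A_k}{a_k}\Big).
\]
(This formula for the cumulative step of Nesterov's method also appears in \cite[Section 4]{Du}.) Using $1/a_{k+1}=(1-1/t_{k+1})/a_k$ and $t_{k+1}-1=a_k/t_{k+1}$, we find
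\[
2(T_{k+1}-T_k)=t_{k+1}+1-\frac{A_k}{a_kt_{k+1}}=2+\frac{2q_k}{t_{k+1}} .
\]
So $(T_k)$ is the principal orbit, $\hB_k=a_k$, and \eqref{eq:reg} holds with equality. For $k\ge1$ and $n:=T_k-T_{k-1}$, we have $q_k-q_{k-1}=t_k-n$ and $q_{k-1}=t_k(n-1)$. Hence $q_k=(t_k-1)n$. For $k=0$, both sides of this identity vanish.

(ii) Here $A_k=\frac1{18}(k+1)(k+2)(2k+9)$. We compare the recursion with an explicit sequence from below, and then with another from above.

Let $h_k:=\sqrt{k+4}-2$ and $F(h):=1+\frac72h+3h^2+\frac23h^3$. Substituting $k=h_k^2+4h_k$ and expanding, we obtain
\[
F(h_k)^2-A_k-a_{k+1}h_k^2=\frac{h_k}{36}\big(4+19h_k+20h_k^2+6h_k^3\big)\ge\frac{h_k}9F(h_k).
\]
In terms of $u=h+2$, we have $F=\frac23u^3-u^2-\frac12u+\frac23$. Take $u=\sqrt{k+4}$, $v=\sqrt{k+5}$, and $\delta:=v-u=1/(u+v)<\frac14$. Then $\frac23(v^3-u^3)=\frac12(u+v)+\frac16\delta^3$, and so
\[
F(h_{k+1})-F(h_k)=1+h_k+\frac{\delta^3}6<1+h_k+\frac{\delta}{18}.
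\]
It follows that the positive sequence $\underline T_k:=F(h_k)-h_k/18$ satisfies $\underline T_0=1$ and
\[
\underline T_k^2\ge A_k+a_{k+1}h_k^2,\qquad
\underline T_{k+1}<\underline T_k+1+h_k\le\underline T_k+1+\frac{\sqrt{\underline T_k^2-A_k}}{\tau_{k+1}} .
\]
The function $T\mapsto\sqrt{T^2-A_k}$ has slope at least $1$ for $T\ge\sqrt{A_k}$. By induction, the principal orbit exists, $T_k\ge\underline T_k$, and
\[
T_{k+1}-\underline T_{k+1}>(1+\tau_{k+1}^{-1})(T_k-\underline T_k).
\]
In particular, $T_1>\underline T_1$ and $T_k\ge(T_1-\underline T_1)P_k/P_1$ for $k\ge1$. Together with Lemma \ref{lem:growth}(i), this gives $T_k\asymp P_k$. Moreover, $P_k\asymp k^{\sqrt3}$ because $1/\tau_k=\sqrt3/k+O(k^{-2})$.

It remains to verify \eqref{eq:reg}. The sequence $\overline T_k:=(k^2+6k+7)/7$ satisfies $\overline T_0=1$, $\overline T_{k+1}-\overline T_k=1+2k/7$, and
\[
a_{k+1}\Big(\frac{2k}7\Big)^2-\big(\overline T_k^2-A_k\big)=\frac{6k^4+26k^3+27k^2+7k}{882}\ge0 .
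\]
By induction, $T_k\le\overline T_k$ and $q_k/\tau_{k+1}\le2k/7$. Since $a_{k+1}-a_k=(2k+5)/3\ge\tau_{k+1}$, we conclude that
\[
T_k+\kappa_kq_k\le\frac{k^2+6k+7}7+\frac{2k+5}3\cdot\frac{2k}7=\frac{(k+1)(k+3)}3=a_k .
\]
Hence $a$ is regular. \qed

\small
\begin{thebibliography}{99}

\bibitem{APR} H. Attouch, J. Peypouquet, P. Redont. Backward-forward algorithms for structured monotone inclusions in Hilbert spaces. J. Math. Anal. Appl. 457 (2018), 1095--1117.

\bibitem{CZ} B. Chen, H. Zhang. On proximal gradient mapping and its minimization in norm via potential function-based acceleration. arXiv:2212.07149 (2022).

\bibitem{DW} J. Diakonikolas, P. Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. SIAM J. Optim. 32 (2022), 1668--1697.

\bibitem{Du} Y. Du. When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719 (2026).

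\bibitem{GJP} B. Grimmer, S. Jo, C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671 (2026).

\bibitem{KFfista} D. Kim, J. A. Fessler. Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). SIAM J. Optim. 28 (2018), 223--250.

\bibitem{KFogm} D. Kim, J. A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. SIAM J. Optim. 28 (2018), 1920--1950.

\bibitem{KFogmg} D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. 188 (2021), 192--219.

\bibitem{Kiw} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. Math. Program. 27 (1983), 320--341.

\bibitem{LPR} J. Lee, C. Park, E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. Advances in Neural Information Processing Systems 34 (2021), 11999--12012.

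\bibitem{LSY} B. Li, B. Shi, Y.-X. Yuan. Proximal subgradient norm minimization of ISTA and FISTA. arXiv:2211.01610 (2022).

\bibitem{Nes83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983), 372--376.

\bibitem{Nes04} Y. Nesterov. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, 2004.

\bibitem{PB} P. Patrinos, A. Bemporad. Proximal Newton methods for convex composite optimization. Proc. 52nd IEEE Conference on Decision and Control (2013), 2358--2363.

\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan, W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. 195 (2022), 79--148.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27 (2017), 1283--1313.

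\bibitem{TFZH} C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053 (2026).

\bibitem{VG} P. Vernimmen, F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710 (2026).

\bibitem{WP} Z. Wang, J. Peypouquet. Accelerated backward forward method for convex optimization. arXiv:2604.26420 (2026).

\end{thebibliography}

\end{document}
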